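\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vU}{\bm{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ssem}{\textsf{SSEM}}

\title{A Short Proof of Simplex-to-Simplex Optimality\\
in Supervised Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised contrastive learning (SupCL) often mixes a supervised loss with a
self-supervised one, and the mixing weight decides whether each class
collapses to a point. Lee, Oh, Lee, and Sohn (2025) showed that every
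minimizer of the mixed loss lies in a one-parameter family, the
Simplex-to-Simplex Embedding Model (\ssem{}), and identified the optimal
parameter. In this paper, we give a self-contained proof of their theorem that
takes about one page. We apply Jensen's inequality once, with the softmax
probabilities of the claimed minimizer as weights. The resulting bound on the
excess loss is a sum of three nonnegative terms, and the equality case of
Jensen's inequality identifies all minimizers. The proof covers every mixing
weight, temperature, and number of augmentations, under the original
assumption on the embedding dimension.
\end{abstract}

\section{INTRODUCTION}

Contrastive learning trains an encoder to assign similar embeddings to related
inputs. In the self-supervised setting, two inputs are related if they are
augmentations of one instance. In supervised contrastive learning (SupCL),
they are also related if they share a label \citep{khosla2020}. The supervised
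loss alone is minimized by sending each class to a single point
\citep{graf2021}. This \emph{class collapse} discards information that is
useful for transfer, which motivates adding a self-supervised term
\citep{islam2021,chen2022}.

\citet{lee2025} determined the minimizers of every convex combination of the
two losses. Their main theorem places all minimizers in the Simplex-to-Simplex
Embedding Model (\ssem{}), which interpolates between a regular simplex of
classes and a regular simplex of instances. Their proof bounds the two losses
separately, each by several rounds of Jensen's inequality and two constrained
extremal lemmas. It then checks eight equality conditions and differentiates
the loss along the family.

We reverse the order of this argument. We fix the candidate minimizer first,
and bound the whole loss from below by its tangent at the candidate, with the
inner products as variables. The bound is linear in three average
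similarities, and a single identity shows that the candidate minimizes it. The
model and the theorems below are due to \citet{lee2025}; our contribution is
the proofs.
\begin{itemize}
\item In Sec.~\ref{sec:model}, we obtain the required \ssem{} sets by
concatenating two scaled simplices.
\item In Sec.~\ref{sec:main}, we recover the optimality theorem in its general
form, with any number of augmentations and with the formula for the optimal
parameter. Besides the construction of Sec.~\ref{sec:model}, the proof uses
only Jensen's inequality and the intermediate value theorem.
\item In Sec.~\ref{sec:collapse}, we read off the exact threshold for class
collapse.
\end{itemize}

\section{RELATED WORK}

\paragraph{Optimal Embeddings of Contrastive Losses.}
The regular simplex is optimal for self-supervised softmax losses
\citep{lu2022} and, with one vertex per class, for the supervised contrastive
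loss on balanced data \citep{graf2021}. The theorem of \citet{lee2025}
connects these two cases. Their paper is the closest work to ours, and it
contains the only earlier proof of the theorem that we know of.

\paragraph{Convexity and Symmetry.}
Several recent papers study other contrastive losses through the Gram matrix.
\citet{nguyen2026a} reduce a family of losses to a strictly convex problem in
the Gram matrix of the class means, and then bound the rank of its solution.
\citet{nguyen2026b} average over permutations to reduce an optimal transport
loss to configurations with two distances. \citet{vock2026} prove that the
supervised loss has a unique optimal Gram matrix for arbitrary class sizes.
They also give an entropic lower bound for weighted InfoNCE losses, attained
when the softmax probabilities equal the target weights. That cannot happen in
our setting, where pairs from different classes have target weight zero.

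One could adapt the symmetry method to the mixed loss. This would involve
relaxing the rank constraint, proving strict convexity, symmetrizing, solving
a constrained nonlinear problem in three variables, and checking the rank of
the solution. Our proof needs no relaxation or symmetrization, and a linear
identity takes the place of the three-variable problem.

\paragraph{Tangent Bounds.}
The principle behind our proof is classical. Linear programming bounds for
energy on spheres replace the potential by a lower bound that touches it at
the conjectured optimum, and then appeal to positive definiteness
\citep{cohn2007}. In the study of neural collapse, \citet{zhu2021} use a
tunable linear lower bound on the cross-entropy. In the language of convex
optimization, we exhibit multipliers that satisfy complementary slackness
\citep[Sec.~5.5]{boyd2004}. What we add is the explicit certificate for the
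mixed loss. None of the cited results is needed in the proofs.

\section{PROBLEM FORMULATION}
\label{sec:formulation}

We work in the setting of \citet{lee2025}, with $m\ge2$ classes, $n\ge2$
instances per class, and $p\ge1$ augmentations per instance. Write
$[m]=\{1,\dots,m\}$ and $N=mnp$. An \emph{embedding set} $\vU=(\vu_a)$ is a
family of $N$ unit vectors in $\R^d$, indexed by
$a=(i,j,k)\in[m]\times[n]\times[p]$. The subfamilies belonging to class $i$
and to instance $(i,j)$ are $\vU_i$ and $\vU_{i,j}$, and $\E[\cdot]$ denotes
the mean of a family.

Each ordered pair of indices $(a,b)$ has a \emph{type} $t(a,b)$, and each $a$
has exactly $c_tp$ partners $b$ of type $t$:
\begin{center}
\begin{tabular}{clc}
\toprule
Type $t$ & Relation between $a$ and $b$ & $c_t$\\
\midrule
1 & same instance (including $a=b$) & $1$\\
2 & same class, different instances & $n-1$\\
3 & different classes & $(m-1)n$\\
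\bottomrule
\end{tabular}
\end{center}
Let $s_t=s_t(\vU)$ be the average of $\vu_a^\top\vu_b$ over all pairs of
type $t$.

Fix a temperature $\tau>0$ and put
$Z_a(\vU)=\sum_b\exp(\vu_a^\top\vu_b/\tau)$, where $b$ runs over all $N$
indices. The losses $\loss_{\rm Self}$ and $\loss_{\rm Sup}$ are the averages
of
\[
-\log\frac{\exp(\vu_a^\top\vu_b/\tau)}{Z_a(\vU)}
\]
over the pairs of type 1 and of type 2, respectively. For $\alpha\in[0,1]$,
the \emph{SupCL loss} is
\begin{equation}
\label{eq:loss}
\loss(\vU):=(1-\alpha)\loss_{\rm Sup}(\vU)+\alpha\loss_{\rm Self}(\vU)
=\frac1N\sum_a\log Z_a(\vU)-\frac{\alpha s_1+(1-\alpha)s_2}{\tau}.
\end{equation}
The goal is to find all embedding sets that minimize $\loss$.

\section{OPTIMAL EMBEDDING}

In this section, we recall \ssem{} and then state the theorem that identifies
the minimizers of \eqref{eq:loss}.

\subsection{Constructing the Model}
\label{sec:model}

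\begin{definition}[\ssem{}; \citealp{lee2025}]
\label{def:model}
For $\delta\in[0,1]$, an embedding set is a \emph{$\delta$-\ssem{}} if
$\vu_a^\top\vu_b=g_{t(a,b)}$ for all $a,b$, where
\[
g_1=1,\qquad
g_2=1-\delta^2\frac{mn}{mn-1},\qquad
g_3=-\frac1{m-1}+\delta^2\frac{m(n-1)}{(m-1)(mn-1)}.
\]
\end{definition}

The original definition also allows some $\delta>1$, but the optimality
theorem concerns only $\delta\in[0,1]$. Since $g_2$ is strictly decreasing in
$\delta$, an embedding set is a $\delta$-\ssem{} for at most one $\delta$. The
next proposition is proved in Appendix~\ref{app:exist}.

\begin{proposition}[Existence]
\label{prop:exist}
If $d\ge mn-1$, then for each $\delta\in[0,1]$ there is a $\delta$-\ssem{}
$\vU^\delta$ in $\R^d$ with $\E[\vU^\delta]=\bm0$.
\end{proposition}

\subsection{Identifying All Minimizers}
\label{sec:main}

The optimal parameter is described by the function
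\begin{equation}
\label{eq:h}
h(x)=1-\alpha-\alpha(n-1)e^{-x/\tau}
+\big(mn-1-\alpha(m-1)n\big)
\exp\left(\frac1\tau\Big(-\frac m{m-1}+\frac{(n-1)x}{(m-1)n}\Big)\right).
\end{equation}
The following is Theorem~1 of \citet{lee2025}, in the stronger form given in
their Appendix~A.3. Our proof is in Appendix~\ref{app:main}.

\begin{theorem}[Optimality]
\label{thm:main}
Let $m,n\ge2$, $p\ge1$, $d\ge mn-1$, $\tau>0$, and $\alpha\in[0,1]$. If
$h(0)\ge0$, put $\delta^\star=0$. Otherwise, the equation
$h\big(\delta^2\frac{mn}{mn-1}\big)=0$ has a unique solution $\delta^\star$ in
$(0,1]$. In both cases, an embedding set minimizes $\loss$ if and only if it
is a $\delta^\star$-\ssem{}. In particular, every minimizer is a
$\delta$-\ssem{} for exactly one $\delta\in[0,1]$.
\end{theorem}

The proof gives explicit constants $q_3>0$ and $\lambda\ge0$ such that every
embedding set satisfies
\begin{equation}
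\label{eq:key}
\tau\big(\loss(\vU)-\loss(\vU^{\delta^\star})\big)
\;\ge\;
mnq_3\,\|\E[\vU]\|^2+mnq_3\,(1-s_1)+\lambda\,(s_1-s_2).
\end{equation}
The three terms on the right are nonnegative. They measure the displacement of
the centroid, the spread of the augmentations of an instance, and the spread
of the instances in a class. The last term is present only when the classes
collapse, because $\lambda=0$ whenever $\delta^\star>0$.

\begin{remark}
The dimension enters the proof only through the existence of
$\vU^{\delta^\star}$. When $h(0)\ge0$, this set consists of copies of the $m$
vertices of a regular simplex, so $d\ge m-1$ is enough in that case.
\end{remark}

\begin{remark}
\citet{lee2025} write the size assumption as $mn\ge2$. Their loss divides by
$n-1$ and their model divides by $m-1$, so $m,n\ge2$ is implicit in their
statement. Appendix~\ref{app:one} shows that the statement does not extend to
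$m=1$, even if the undefined condition on different classes is dropped.
\end{remark}

\section{THE THRESHOLD FOR CLASS COLLAPSE}
\label{sec:collapse}

The within-class variance $\Var[\vU_i]$ is the average of
$\|\vu-\E[\vU_i]\|^2$ over $\vu\in\vU_i$. It vanishes exactly when class $i$
collapses. Theorem~\ref{thm:main} reduces the question of collapse to the sign
of $h(0)$, which yields Theorem~2 of \citet{lee2025}. We include this short
deduction, which follows theirs, in Appendix~\ref{app:collapse}.

\begin{theorem}[Collapse Threshold]
\label{thm:collapse}
Under the assumptions of Theorem~\ref{thm:main}, let $\vU^\star$ minimize
$\loss$, and put $K=\exp\big(\frac{m}{(m-1)\tau}\big)$. Then, for each
$i\in[m]$,
\[
\Var[\vU_i^\star]>0
\quad\Longleftrightarrow\quad
\alpha>\frac{mn-1+K}{mn-n+nK}.
\]
This condition fails for $\alpha\le\frac1n$ and holds for $\alpha=1$. For
$\frac1n<\alpha<1$, it is equivalent to
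\[
\tau<\left(\Big(1-\frac1m\Big)
\log\frac{mn-1-\alpha(m-1)n}{\alpha n-1}\right)^{-1}.
\]
\end{theorem}

\section{CONCLUSION}

This paper derives the optimality of \ssem{} from one application of Jensen's
inequality. With weights taken from the candidate minimizer, the inequality is
tight at that candidate and leaves only a linear expression to bound. The same
computation handles both losses, any number of augmentations, and both sides
of the collapse threshold, and its equality case determines every inner
product of a minimizer.

\appendix
\numberwithin{equation}{section}

\section{PROOFS}

\subsection{Existence of the Model}
\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
For $r\ge2$, a regular simplex with $r$ vertices consists of $r$ unit vectors
with sum zero and pairwise inner products $-\frac1{r-1}$. One is obtained by
centering and normalizing the standard basis of $\R^r$. Take such simplices
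$(\vw_{i,j})$ with $mn$ vertices and $(\vv_i)$ with $m$ vertices, and
concatenate:
\[
\vu_{i,j,k}=\big(\delta\,\vw_{i,j},\ \sqrt{1-\delta^2}\,\vv_i\big).
\]
The inner products of types 1, 2, and 3 are
\[
1=g_1,\qquad
-\frac{\delta^2}{mn-1}+1-\delta^2=g_2,\qquad
-\frac{\delta^2}{mn-1}-\frac{1-\delta^2}{m-1}=g_3.
\]
The vectors do not depend on $k$, and $\sum_{i,j}\vu_{i,j,1}=\bm0$. Hence
their mean is zero, and their span has dimension at most $mn-1\le d$. A linear
isometry maps this span into $\R^d$.
\end{proof}

\subsection{Optimality of the Model}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{[The candidate]}
For $\delta\in[0,1]$, define
\[
z=\sum_{t=1}^3c_te^{g_t/\tau},\qquad
q_t=\frac{e^{g_t/\tau}}z,\qquad
\lambda=1-\alpha-(n-1)(q_2-q_3),
\]
so that $q_t>0$ and $\sum_tc_tq_t=1$. Expanding and comparing with
\eqref{eq:h},
\[
z\lambda
=(1-\alpha)e^{1/\tau}-\alpha(n-1)e^{g_2/\tau}
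+\big(mn-1-\alpha(m-1)n\big)e^{g_3/\tau}
=e^{1/\tau}\,h\Big(\delta^2\frac{mn}{mn-1}\Big).
\]
The function $h$ is continuous, and it is strictly increasing because
$\alpha\ge0$ and $mn-1-\alpha(m-1)n\ge n-1>0$. At $\delta=1$ we have
$g_2=g_3$, so $\lambda=1-\alpha\ge0$. Hence $\delta^\star$ is well defined, by
the intermediate value theorem. From now on, fix $\delta=\delta^\star$. By the
definition of $\delta^\star$,
\begin{equation}
\label{eq:slack}
\lambda\ge0\qquad\text{and}\qquad\lambda\delta=0.
\end{equation}

\medskip\noindent
\textbf{[Jensen's inequality]}
Take $\vU^\delta$ from Proposition~\ref{prop:exist}, and note that
$Z_a(\vU^\delta)=pz$. Let $\vU$ be any embedding set, and put
$D_{ab}=\vu_a^\top\vu_b-g_{t(a,b)}$. For each $a$, the weights $q_{t(a,b)}/p$
are positive and sum to one over $b$. Since the logarithm is strictly concave,
\begin{equation}
\label{eq:jensen}
\log\frac{Z_a(\vU)}{Z_a(\vU^\delta)}
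=\log\sum_b\frac{q_{t(a,b)}}p\,e^{D_{ab}/\tau}
\;\ge\;\frac1\tau\sum_b\frac{q_{t(a,b)}}p\,D_{ab},
\end{equation}
with equality only if $D_{ab}$ does not depend on $b$. There are $Nc_tp$ pairs
of type $t$, so the average of the right side over $a$ is
$\frac1\tau\sum_tc_tq_t(s_t-g_t)$. As $s_t(\vU^\delta)=g_t$, formula
\eqref{eq:loss} gives
\begin{equation}
\label{eq:tangent}
\tau\big(\loss(\vU)-\loss(\vU^\delta)\big)\ge\Phi(\vU)-\Phi(\vU^\delta),
\qquad\text{where}\quad
\Phi:=\sum_{t=1}^3c_tq_ts_t-\alpha s_1-(1-\alpha)s_2.
\end{equation}

\medskip\noindent
\textbf{[The linear term]}
Averaging all $N^2$ inner products gives $mn\|\E[\vU]\|^2=\sum_tc_ts_t$.
Therefore
\begin{equation}
\label{eq:identity}
\Phi(\vU)=mnq_3\big(\|\E[\vU]\|^2-s_1\big)+\lambda(s_1-s_2).
\end{equation}
Indeed, both sides are linear forms in $s_1,s_2,s_3$. On both sides, the
coefficient of $s_3$ is $c_3q_3$, the coefficient of $s_2$ is
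$(n-1)q_2-(1-\alpha)=(n-1)q_3-\lambda$, and the three coefficients sum to
zero.

We have $s_1\le1$ because the vectors have unit norm. Moreover, $s_1$ is the
average of $\|\E[\vU_{i,j}]\|^2$, and $s_2$ is the average of
$\E[\vU_{i,j}]^\top\E[\vU_{i,j'}]$ over $i$ and $j\ne j'$. So $s_1-s_2$ is the
average of $\frac12\|\E[\vU_{i,j}]-\E[\vU_{i,j'}]\|^2$, which is nonnegative.
Now \eqref{eq:slack} and \eqref{eq:identity} give
\[
\Phi(\vU)\ge-mnq_3=\Phi(\vU^\delta),
\]
where the equality holds because $\E[\vU^\delta]=\bm0$, $g_1=1$, and
$\lambda(g_1-g_2)=\lambda\delta^2\frac{mn}{mn-1}=0$. By \eqref{eq:tangent},
$\vU^\delta$ minimizes $\loss$ and \eqref{eq:key} holds. Every other
$\delta$-\ssem{} has the same inner products, so it is also a minimizer.

\medskip\noindent
\textbf{[The equality case]}
If $\vU$ is a minimizer, then \eqref{eq:jensen} is an equality for every $a$;
otherwise \eqref{eq:tangent} would be strict and give
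$\loss(\vU)>\loss(\vU^\delta)$. Hence $D_{ab}=D_{aa}=\|\vu_a\|^2-1=0$ for all
$a,b$. That is, $\vU$ is a $\delta^\star$-\ssem{}.
\end{proof}

\subsection{The Collapse Threshold}
\label{app:collapse}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
By Theorem~\ref{thm:main}, $\vU^\star$ is a $\delta^\star$-\ssem{}, so
\[
\Var[\vU_i^\star]=1-\|\E[\vU_i^\star]\|^2
=1-\frac{1+(n-1)g_2}{n}
=(\delta^\star)^2\,\frac{m(n-1)}{mn-1}.
\]
This is positive exactly when $h(0)<0$. By \eqref{eq:h}, that inequality reads
\[
K(\alpha n-1)>mn-1-\alpha(m-1)n,
\]
and solving for $\alpha$ gives the first claim. The right side is positive and
equals $(\alpha n-1)+mn(1-\alpha)$. Thus the inequality fails for
$\alpha\le\frac1n$, and it holds for $\alpha=1$ since $K>1$. For
$\frac1n<\alpha<1$, dividing by $\alpha n-1$ leaves a number greater than one
on the right, and taking logarithms gives the bound on $\tau$.
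\end{proof}

\subsection{The Case of a Single Class}
\label{app:one}

This example is not used in the proofs above. Take $m=1$, $n=3$, $p=1$,
$d=mn-1=2$, and $\alpha=\tau=\frac12$. Without pairs of type 3,
Definition~\ref{def:model} asks for three unit vectors with a common pairwise
inner product $g$. In the plane, their Gram determinant $(1-g)^2(1+2g)$
vanishes, so $g=1$ or $g=-\frac12$. The corresponding losses are $\log3$ and
$\log(1+2e^{-3})+\frac32>\log3$. On the other hand, if $\vu_1=\vu_2$ and
$\vu_1^\top\vu_3=1-\varepsilon/2$, then
\[
\loss(\vU)=\tfrac23\log(2+e^{-\varepsilon})
+\tfrac13\log(1+2e^{-\varepsilon})+\tfrac\varepsilon3
=\log3-\tfrac\varepsilon9+O(\varepsilon^2),
\]
which is below $\log3$ for small $\varepsilon>0$. Minimizers exist by
compactness, and none of them belongs to the model.

\end{document}
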